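# A Short Proof of the Matching Criterion for Partial Strong Structural Controllability of Single-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xia characterized partial strong structural controllability (PSSC) of single-input systems over the complex field by conditions on bipartite matchings. This paper gives a short, self-contained proof of their theorem. The difficult step is to find the zero pattern of a left null vector of a matrix pencil at a nonzero eigenvalue, which depends algebraically on the parameters. We exchange the eigenvalue for one parameter and delete the column containing that parameter. The remaining matrix is generic and has the same null vector, so the zero pattern can be read off from matchings. The same argument proves their criterion for multi-input systems with one unspecified entry.

## 1. Introduction

For many networked systems, the pattern of interconnections is known much more reliably than their weights. Two classical notions describe what the pattern says about controllability. Structural controllability, due to Lin [1], asks for one controllable choice of weights, in which case almost every choice works. Strong structural controllability (SSC), due to Mayeda and Yamada [2], asks that every choice of nonzero weights work. See [3] for a unified account of the criteria for SSC.

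Zhang and Xia [4] interpolated between these notions. In their *partial strong structural controllability* (PSSC), some weights are generic and the others range over all nonzero complex numbers. Their main result [4, Theorem 2] characterizes PSSC of single-input systems by maximum matchings and the Dulmage–Mendelsohn (DM) decomposition. Its proof builds on the theory of perturbation-tolerant structural controllability [5, 6], and it is the only earlier proof we know of.

Most of the work in that proof lies in [4, Lemma 4], which decides which coordinates of a left null vector vanish at a nonzero eigenvalue $z$. Since $z$ depends on the weights, ranks at $z$ need not equal matching numbers. The argument in [4] therefore proves four implications separately, using three tools:

- an imported result that a nonzero root of a DM-irreducible pencil depends on the parameters of *every* column that has any;
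- an imported coprimality lemma, to separate the roots of different DM-components;
- a generalized Laplace expansion.

The next example suggests a way around all three.

**Example 1 (Motivating example).** Let
$$A=\begin{bmatrix}0&a_{12}\\ a_{21}&0\end{bmatrix},\qquad b=\begin{bmatrix}t\\ b_2\end{bmatrix},$$
where $a_{12},a_{21},b_2$ are algebraically independent. An eigenvalue of $A$ satisfies $z^2=a_{12}a_{21}$. We may equally regard $a_{12}$ and $z$ as the independent quantities, with $a_{21}=z^2/a_{12}$. The dependence is then confined to the first column of $A-zI$. The second column $(a_{12},-z)^\top$ is generic, and it alone determines the left null vector $q=(z,a_{12})^\top$. Both coordinates of $q$ are nonzero, so $q^\top b=0$ has a nonzero solution $t$, which destroys controllability. □

This works for every structurally controllable pattern. We need only that *some* parameter can be exchanged for $z$, and Hall's theorem shows that the choice does not matter. The contributions are as follows.

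1) We prove [4, Theorem 2] as stated there, for single-input systems with any number of unspecified entries. No result of [4, 5, 6] is assumed.

2) The same argument proves the criterion for multi-input systems with one unspecified entry [4, Theorem 3].

3) For single-input systems, we obtain a faster test of the conditions and a short derivation of the real SSC criterion [4, Corollary 1].

The statements of these criteria belong to Zhang and Xia. So does the plan of varying one entry at a time and studying the null vector of the other columns. Lemma 1 and part 2) of Lemma 2 come from [5, 6], and part 1) of Lemma 2 is the classical absence of cancellation in generic determinants [7]. Each is reproved in a few lines. Transcendence arguments for nonzero modes are familiar from Murota's treatment of structural controllability [8, 9], and we claim no novelty for that tool. The simplification comes from using it to obtain the entire zero pattern of the null vector in one step.

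Section 2 fixes the definitions. Section 3 presents the main argument, Section 4 treats the multi-input case, and Section 5 treats SSC. The proofs are collected in the appendix.

**Notations.** We write $J_n=\{1,\dots,n\}$. For a graph $\mathcal G$, ${\rm mt}(\mathcal G)$ is the size of a maximum matching, and $\mathcal G-X$ results from deleting the vertex or vertex set $X$. "Almost all" refers to Lebesgue measure.

## 2. Problem formulation and preliminaries

### 2.1. Structured systems and PSSC

Consider $\dot x=Ax+Bu$ with $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$. We write $b$ for $B$ when $m=1$. Controllability means that $\mathcal C(A,B)=[B,AB,\dots,A^{n-1}B]$ has rank $n$. By the PBH test [10], this holds if and only if
$$H_\lambda=[A-\lambda I,\;B]$$
has rank $n$ for every $\lambda\in\mathbb C$.

A structured system $(\bar A,\bar B)$ has entries in $\{0,*,\times\}$. The $*$ and $\times$ entries are *indeterminate*, and the $\times$ entries are also called *unspecified*. A *realization* assigns a complex number to each indeterminate entry. The system is *structurally controllable* if it has a controllable realization.

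**Definition 1 (PSSC, [4]).** $(\bar A,\bar B)$ is PSSC if, for almost all complex values of the $*$ entries, every choice of nonzero complex values of the $\times$ entries gives a controllable realization.

### 2.2. Generic realizations

We call a realization *generic* if the values of all its indeterminate entries, called its *parameters*, are algebraically independent over $\mathbb Q$. There are only countably many rational polynomials, so almost every tuple of complex numbers is algebraically independent. Any such tuple of values for the $*$ entries extends to a generic realization.

If $(\bar A,\bar B)$ is structurally controllable, some maximal minor of $\mathcal C(A,B)$ is a nonzero integer polynomial in the indeterminate entries. Hence every generic realization is controllable.

We use two textbook facts [11, Chapter VIII]. First, algebraic independence over a field persists over its algebraic closure. The second is the *Steinitz exchange property*: if a tuple $p$ is algebraically independent over $\mathbb Q$, and $z$ is algebraic over $\mathbb Q(p)$ but not over $\mathbb Q$, then replacing a suitable member of $p$ by $z$ gives an algebraically independent tuple.

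### 2.3. Bipartite graphs

We call the two sides of a bipartite graph its rows and columns. Hall's theorem says that some matching matches all rows if and only if every set $S$ of rows has at least $|S|$ neighbors. A matching *covers* a subgraph if its edges in that subgraph form a maximum matching of the subgraph.

Suppose that $\mathcal G$ has a matching that matches all rows. Its DM-decomposition [12], [9, Section 2.2] partitions the vertices into induced subgraphs $\mathcal G_0,\mathcal G_1,\dots,\mathcal G_d$, with row sets $V_k^+$ and column sets $V_k^-$. It has the following standard properties.

- **(D1)** No edge joins $V_k^+$ to $V_{k'}^-$ when $k'<k$.
- **(D2)** The maximum matchings of $\mathcal G$ are exactly the unions of one maximum matching from each $\mathcal G_k$.
- **(D3)** For $k\ge1$, $\mathcal G_k$ is connected, $|V_k^+|=|V_k^-|$, and each edge of $\mathcal G_k$ lies in a perfect matching of $\mathcal G_k$.
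- **(D4)** Each column of the horizontal tail $\mathcal G_0$ is missed by some maximum matching. The tail is empty if $\mathcal G$ has equally many rows and columns.

The graph $\mathcal B_0$ of $[\bar A,\bar B]$ has rows $v_1^+,\dots,v_n^+$, columns $v_1^-,\dots,v_{n+m}^-$, and one edge for each indeterminate entry. The graph $\mathcal B_\lambda$ of $H_\lambda$ is the union of $\mathcal B_0$ and the *$\lambda$-edges* $(v_l^+,v_l^-)$, $l\in J_n$. A $\lambda$-edge that also belongs to $\mathcal B_0$ is a *self-loop*. The graph of a submatrix is the subgraph induced by its rows and columns.

## 3. Conditions of PSSC for single-input systems

Up to and including Proposition 2, the number $m$ of inputs is arbitrary, $(\bar A,\bar B)$ is structurally controllable, and $(A,B)$ is any generic realization.

### 3.1. Zero patterns of null vectors

Fix a column index $j$. Let $M_\lambda$ be $H_\lambda$ without column $j$, and let $\mathcal G=\mathcal B_\lambda-v_j^-$ be its graph.

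**Lemma 1.** ${\rm mt}(\mathcal B_0)={\rm mt}(\mathcal G)=n$.

Let $\mathcal G_0,\dots,\mathcal G_d$ be the DM-components of $\mathcal G$. By (D1), $M_\lambda$ is block upper triangular up to permutations, with diagonal blocks $M^0_\lambda,\dots,M^d_\lambda$. The block $M_\lambda^0$ is absent when $m=1$. Following [4], define two sets of indices.

- $\Omega_j$ consists of those $k\in\{1,\dots,d\}$ for which $\mathcal G_k$ has a self-loop, or has two perfect matchings with different numbers of $\lambda$-edges.
- For $l\in J_n$, $\Omega_j^l$ consists of those $k\in\Omega_j$ for which some maximum matching of $\mathcal G-v_l^+$ fails to cover $\mathcal G_k$.

**Lemma 2.**

1) Regarded as a polynomial in $\lambda$ and the indeterminate entries, each minor of $H_\lambda$ is homogeneous with integer coefficients. It is nonzero if and only if its graph in $\mathcal B_\lambda$ has a perfect matching. The same holds for $H_0$ and $\mathcal B_0$.

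2) For $k\ge1$, $\det M^k_\lambda$ has a nonzero root if and only if $k\in\Omega_j$.

Call $z\in\mathbb C$ a *candidate mode* if ${\rm rank}\,M_z<n$. Only these values can become uncontrollable modes when column $j$ is changed. The next lemma is the main step: at a nonzero candidate mode, deleting one column restores genericity.

**Lemma 3 (Exchange).** Let $z\ne0$ be a candidate mode. Then $z$ is algebraic over the field generated by the parameters outside column $j$. Moreover, $M_z$ has a column $v$ such that every submatrix of $M_z$ avoiding $v$ has rank equal to the maximum matching size of its graph in $\mathcal G$.

Lemma 3 does not say which column is deleted. By the next lemma, only its DM-component matters.

**Lemma 4.** Let $k\ge1$, $v\in V_k^-$ and $l\in J_n$. Then ${\rm mt}(\mathcal G-\{v_l^+,v\})=n-1$ if and only if some maximum matching of $\mathcal G-v_l^+$ fails to cover $\mathcal G_k$.

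At a candidate mode $z$, the matrix $M_z$ has rank exactly $n-1$, because $H_z$ has rank $n$. Let $q=q(z)$ span its left null space.

**Proposition 1.** For a generic realization of a structurally controllable system, the following hold.

1) Zero is a candidate mode if and only if ${\rm mt}(\mathcal B_0-v_j^-)<n$. In that case,
$$q_l\ne0\iff{\rm mt}(\mathcal B_0-\{v_l^+,v_j^-\})=n-1 .$$

2) The nonzero candidate modes are exactly the nonzero roots of the polynomials $\det M_\lambda^k$, $k\in\Omega_j$. At any nonzero root of $\det M_\lambda^k$,
$$q_l\ne0\iff k\in\Omega_j^l .$$

### 3.2. Necessary and sufficient conditions

For an indeterminate entry in position $(i,j)$, the conditions of Zhang and Xia are the following, with their labels.

- **b1)** Some maximum matching of $\mathcal B_0$ misses $v_j^-$.
- **b2)** ${\rm mt}(\mathcal B_0-\{v_l^+,v_j^-\})=n-2$ for every neighbor $v_l^+\ne v_i^+$ of $v_j^-$ in $\mathcal B_0$.
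- **b3)** ${\rm mt}(\mathcal B_0-\{v_i^+,v_j^-\})=n-2$.
- **c1)** $\Omega_j^i=\emptyset$.
- **c2)** $\Omega_j^i\ne\emptyset$, $i\ne j$, and for every neighbor $v_l^+\ne v_i^+$ of $v_j^-$ in $\mathcal B_\lambda$, all maximum matchings of $\mathcal G-v_l^+$ cover $\bigcup_{k\in\Omega_j^i}\mathcal G_k$.

A requirement on an empty set of neighbors holds vacuously. The components $\mathcal G_k$ are disjoint, so the covering requirement in c2) says exactly that $\Omega_j^i\cap\Omega_j^l=\emptyset$. The conditions do not distinguish $*$ from $\times$. They are therefore unchanged if the other $\times$ entries are relabeled $*$, as is done in [4].

**Proposition 2.** Take any generic realization of a structurally controllable system, and replace its parameter in position $(i,j)$ by $t$. The resulting system is controllable for all complex $t\ne0$ if and only if at least one of b1), b2), b3) holds and at least one of c1), c2) holds.

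With a single input, controllability is decided by one determinant. This allows the unspecified entries to be tested separately and gives the main theorem.

**Theorem 1 ([4, Theorem 2]).** Let $\bar A\in\{0,*,\times\}^{n\times n}$ and $\bar b\in\{0,*,\times\}^{n\times1}$. Then $(\bar A,\bar b)$ is PSSC if and only if it is structurally controllable and the position $(i,j)$ of every $\times$ entry satisfies

1) at least one of b1), b2), b3), and

2) at least one of c1), c2).

**Example 2 (Example 1 continued).** Let $t$ be the only unspecified entry, so $(i,j)=(1,3)$. Condition b1) holds. The graph $\mathcal G$ is a single DM-component, whose two perfect matchings have zero and two $\lambda$-edges. Hence $\Omega_3^1=\Omega_3^2=\{1\}$, both c1) and c2) fail, and the system is not PSSC. If $b_2$ is instead a fixed zero, c2) holds and the system is PSSC. Both conclusions agree with $\det\mathcal C(A,b)=a_{21}t^2-a_{12}b_2^2$. □

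### 3.3. Verification of the conditions

Lemma 4 also shortens the test for a structurally controllable single-input system. As in [4], the DM-decomposition of $\mathcal G$ and the set $\Omega_j$ can be computed in $O(n^3)$ time, the latter by weighted matchings.

For $k\in\Omega_j$, pick any $v\in V_k^-$. By Lemma 4, $k\in\Omega_j^l$ exactly when some maximum matching of $\mathcal G-v$ misses $v_l^+$. Given a perfect matching of $\mathcal G$, one alternating-path search from the partner of $v$ finds all such $l$ in $O(n^2)$ time. One maximum matching and one search in $\mathcal B_0-v_j^-$ likewise supply the data for b1)–b3). Each entry of column $j$ can then be tested in $O(n^2)$ time.

The cost is thus $O(n^3)$ for each column containing a $\times$ entry. The bound given in [4] is $O(n^4)$ for each $\times$ entry.

## 4. Multi-input systems with one unspecified entry

Proposition 2 holds for every $m$ and every generic realization, so this case needs no additional lemma.

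**Theorem 2 ([4, Theorem 3]).** Suppose that $[\bar A,\bar B]$ has exactly one $\times$ entry, in position $(i,j)$. Then $(\bar A,\bar B)$ is PSSC if and only if it is structurally controllable and $(i,j)$ satisfies conditions 1) and 2) of Theorem 1.

With several inputs and several $\times$ entries, the proof shows that the conditions remain necessary. We make no claim of sufficiency in that case.

## 5. Implications for SSC

When there are no $*$ entries, Theorem 1 is a criterion for SSC over $\mathbb C$. It passes to $\mathbb R$ by a construction familiar in SSC theory (compare [3]): prescribe a zero-one null vector and choose the entries column by column.

**Corollary 1 ([4, Corollary 1]).** Let $[\bar A,\bar b]\in\{0,\times\}^{n\times(n+1)}$. Every choice of nonzero real values for the $\times$ entries gives a controllable system if and only if $(\bar A,\bar b)$ is structurally controllable and every $\times$ entry satisfies conditions 1) and 2) of Theorem 1.

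## 6. Conclusions

The criterion of Zhang and Xia for single-input PSSC describes the zero patterns of certain left null vectors. At the zero mode, these are null vectors of a generic matrix. One Steinitz exchange shows that the same is true at nonzero modes after a column is deleted. Both cases then follow from the equality of generic rank and matching number, as does the multi-input criterion for one unspecified entry.

## Appendix: Proofs of the technical results

**Proof of Lemma 1.** The realization is controllable, so $H_0$ has a nonzero $n\times n$ minor. A nonzero term of this minor gives a matching of size $n$ in $\mathcal B_0$.

Let $\emptyset\ne S\subseteq J_n$. In $\mathcal B_\lambda$, the rows indexed by $S$ have the $|S|$ columns with the same indices among their neighbors. If they had no other neighbor, a left eigenvector of the principal submatrix $A[S,S]$, padded with zeros, would violate the PBH test. So at least $|S|$ neighbors remain after $v_j^-$ is deleted, and Hall's theorem gives ${\rm mt}(\mathcal G)=n$. □

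**Proof of Lemma 2.** Expand a minor, splitting each self-loop entry $a_{ll}-\lambda$ into two summands. A term corresponds to a perfect matching together with a choice of summand at each of its self-loops. Its degree is the order of the minor. The indeterminate entries occurring in a term determine the term, since every remaining row must contribute its unique $-\lambda$. Hence no terms cancel. This proves 1), the case of $H_0$ being given by the terms free of $\lambda$.

By algebraic independence, the powers of $\lambda$ that occur in $\det M_\lambda^k$ are exactly those that occur in these terms. This nonzero polynomial has a nonzero root if and only if at least two powers occur. If $\mathcal G_k$ has a self-loop, it lies in a perfect matching by (D3), and its two summands give two different powers. If there is no self-loop, the exponents are the numbers of $\lambda$-edges in the perfect matchings. This proves 2). □

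**Proof of Lemma 3.** Let $p$ be the tuple of parameters outside column $j$, and let $X$ be a corresponding tuple of variables. By Lemmas 1 and 2, some $n\times n$ minor of $M_\lambda$ is given by a nonzero homogeneous integer polynomial $F(X,\lambda)$. Since $z$ is a candidate mode, $F(p,z)=0$.

The polynomial $F(p,\lambda)$ in $\lambda$ is nonzero, so $z$ is algebraic over $\mathbb Q(p)$. The polynomial $F(X,z)$ in $X$ is also nonzero, because $F$ is homogeneous and $z\ne0$. Thus $p$ is algebraically dependent over $\mathbb Q(z)$, and $z$ cannot be algebraic over $\mathbb Q$.

By the Steinitz exchange property, $z$ can replace some member of $p$. Let $v$ be the column containing that member. Then $z$ and the parameters in the other columns of $M_z$ are algebraically independent. So a minor avoiding $v$ vanishes at $(p,z)$ only if it is the zero polynomial, and part 1) of Lemma 2 gives the claim. □

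**Proof of Lemma 4.** By Lemma 1, the maximum matchings of $\mathcal G-v_l^+$ are those that match all its $n-1$ rows. If one of them misses $v$, it fails to cover $\mathcal G_k$.

Suppose that none misses $v$. By Hall's theorem, there is a set $S$ of rows with $v_l^+\notin S$ whose neighborhood $N(S)$ in $\mathcal G$ satisfies $|N(S)\setminus\{v\}|<|S|$. Since $|N(S)|\ge|S|$, we get $v\in N(S)$ and $|N(S)|=|S|$.

Any matching that matches all of $S$ therefore matches it onto $N(S)$, and has no edge leaving $W=S\cup N(S)$. By (D2) and (D3), $\mathcal G_k$ is connected and each of its edges lies in such a matching. Since $\mathcal G_k$ contains $v\in W$, it lies inside $W$.

Now let $\mathcal M$ be a maximum matching of $\mathcal G-v_l^+$. Its edges inside $W$, together with the edges outside $W$ of any maximum matching of $\mathcal G$, form a maximum matching of $\mathcal G$. That matching covers $\mathcal G_k$ by (D2), and hence so does $\mathcal M$. □

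**Proof of Proposition 1.** If $q\neq0$ spans the left null space of a matrix, then
$$q_l\ne0\iff\text{the rows other than row } l\text{ are linearly independent}.\tag{1}$$
Indeed, a dependence among those rows is a nonzero multiple of $q$ whose $l$th coordinate is zero. Part 1) follows from (1) and Lemma 2, applied to $M_0$.

For part 2), the rows outside $V_0^+$ vanish on $V_0^-$ and form a square block triangular matrix on the other columns. So every root of $\det M_\lambda^k$, $k\ge1$, is a candidate mode.

Conversely, let $z\ne0$ be any candidate mode, and take $v$ from Lemma 3. A diagonal block of $M_z$ has full row rank if its rows can all be matched within the block without using $v$. By (D2)–(D4), this applies to $M_z^0$ and to every block not containing $v$. Some diagonal block must lack full row rank, since $M_z$ does. Hence exactly one $k\ge1$ has $\det M_z^k=0$, and $v\in V_k^-$. By Lemma 2, $k\in\Omega_j$.

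Delete column $v$ from $M_z$. By Lemma 3, the remaining matrix has rank ${\rm mt}(\mathcal G-v)\ge n-1$, so $q$ still spans its left null space. Applying (1) to this matrix, and then Lemmas 3 and 4, gives
$$q_l\ne0\iff{\rm mt}(\mathcal G-\{v_l^+,v\})=n-1\iff k\in\Omega_j^l .\qquad\square$$

**Proof of Proposition 2.** Write $p_{lj}$ for the parameters in column $j$, and let $L=\{l\ne i:[\bar A,\bar B]_{lj}\ne0\}$. Put $q_j=0$ if $j>n$. Replacing $p_{ij}$ by $t$ does not change $M_\lambda$. By the PBH test, the new system is uncontrollable exactly when some candidate mode $z$, with $q=q(z)$, satisfies
$$q_it+\beta=0,\qquad\text{where }\ \beta=\sum_{l\in L}q_lp_{lj}-zq_j .\tag{2}$$
Equation (2) fails at $t=p_{ij}$, so $q_i$ and $\beta$ are not both zero. It therefore has a nonzero solution $t$ if and only if both are nonzero.

Let $K\subset\mathbb C$ be the algebraic closure of the field generated by the parameters outside column $j$. By Lemma 3, $z\in K$, so we may scale $q$ to lie in $K^n$. The parameters $p_{lj}$ are algebraically independent over $K$. Hence $\beta=0$ only if each of its summands is zero. Thus (2) has a nonzero solution if and only if
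$$q_i\ne0\quad\text{and}\quad\bigl(zq_j\ne0\ \text{ or }\ q_l\ne0\text{ for some }l\in L\bigr).\tag{3}$$
It remains to translate (3) using Proposition 1.

*The zero mode.* Since ${\rm mt}(\mathcal B_0)=n$, the matching numbers in b2) and b3) are either $n-1$ or $n-2$. Zero is a candidate mode exactly when b1) fails. In that case, $q_i\ne0$ exactly when b3) fails, and $q_l\ne0$ for some $l\in L$ exactly when b2) fails. So zero is a candidate mode satisfying (3) if and only if b1), b2) and b3) all fail.

*Nonzero modes.* If $i=j$, then (3) reduces to $q_i\ne0$. This holds at some nonzero candidate mode exactly when $\Omega_j^i\ne\emptyset$. If $i\ne j$, then (3) says that $q_iq_l\ne0$ for some neighbor $v_l^+\ne v_i^+$ of $v_j^-$ in $\mathcal B_\lambda$. This holds at some nonzero candidate mode exactly when $\Omega_j^i\cap\Omega_j^l\ne\emptyset$ for such a neighbor. In both cases, some nonzero candidate mode satisfies (3) if and only if c1) and c2) both fail. □

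**Proof of Theorems 1 and 2.** *Necessity.* PSSC implies structural controllability. Suppose that some $\times$ entry violates condition 1) or 2). Almost every choice of the $*$ entries extends to a generic realization, and all parameters of that realization are nonzero. By Proposition 2, changing the offending entry to a suitable nonzero value makes it uncontrollable. So the system is not PSSC.

*Sufficiency in Theorem 1.* By structural controllability, $D=\det\mathcal C(A,b)$ is a nonzero integer polynomial in the indeterminate entries. For a $\times$ entry with variable $t$, write $D=\sum_r d_rt^r$, where the $d_r$ are polynomials in the other entries. At a generic realization, each nonzero $d_r$ takes a nonzero value. By Proposition 2, the resulting polynomial in $t$ has no nonzero root, so only one $d_r$ is nonzero.

Thus each $\times$ variable has the same exponent in all monomials of $D$. It follows that $D$ is a nonzero polynomial $f$ in the $*$ entries times a monomial in the $\times$ entries. Outside the null set $\{f=0\}$, every choice of nonzero $\times$ entries gives $D\ne0$.

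*Sufficiency in Theorem 2.* Almost every choice of the $*$ entries extends to a generic realization. Proposition 2 then gives controllability for every nonzero value of the only $\times$ entry. □

**Proof of Corollary 1.** By Theorem 1, it suffices to turn an uncontrollable complex realization with nonzero $\times$ entries into a real one with nonzero $\times$ entries. Let $q^\top[A-zI,b]=0$ with $q\ne0$. Put $S=\{l:q_l\ne0\}$ and $q_{n+1}=0$. For each column $c$,
$$\sum_{l\in S}q_l[A,b]_{lc}=zq_c .$$
Let $\delta_c=1$ if $zq_c\ne0$, and $\delta_c=0$ otherwise.

If column $c$ has no $\times$ entry in the rows $S$, the equation forces $\delta_c=0$. If it has exactly one, the equation forces $\delta_c=1$. If it has two or more, these can be given nonzero real values with any prescribed sum. So there is a real realization $(A',b')$, with nonzero $\times$ entries, whose column sums over the rows $S$ are the numbers $\delta_c$.

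The indicator vector of $S$ is then a left null vector of $[A'-\varepsilon I,b']$, where $\varepsilon=0$ if $z=0$ and $\varepsilon=1$ otherwise. Hence $(A',b')$ is uncontrollable. □
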